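# Regret Analysis for Gaussian Process Upper Confidence Bound with Arbitrary Confidence Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process upper confidence bound (GP-UCB) is a standard algorithm for Bayesian optimization whose guarantees usually require a growing confidence parameter. Takeno, Inatsu, and Karasuyama avoid the growth by drawing the parameter at random, and they conclude from the failure of constant parameters that randomization is necessary. This paper asks which individual sequences of confidence parameters work. For every deterministic sequence, we determine the worst-case expected regret on a finite domain up to polylogarithmic factors. The answer depends only on how often the sequence has reached each level. An explicit deterministic sequence with bounded average attains the regret bound of the randomized algorithm, whereas every nondecreasing sequence loses a factor $\sqrt{\log T}$. Furthermore, a single typical realization of the random parameters works for all finite domains, kernels, and noise levels simultaneously. For high-probability bounds, even a constant parameter suffices. Finally, we show that randomization does become necessary when the feasible set changes over time.

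## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function by choosing evaluations with the help of a Bayesian model. We consider the Bayesian setting, in which the objective is drawn from a known Gaussian process (GP).

GP-UCB (Srinivas et al., 2010) evaluates the point that maximizes the posterior mean plus $\beta_t^{1/2}$ posterior standard deviations. On a domain of $K$ points, the classical analysis takes $\beta_t=\Theta(\log(Kt))$ and gives regret $O(\sqrt{T\gamma_T\log(KT)})$, where $\gamma_T$ is the maximum information gain.

Takeno et al. (2023, 2024) instead draw the parameter from a fixed shifted exponential distribution. Their algorithm, IRGP-UCB, has expected regret $O(\sqrt{T\gamma_T\log K})$. Takeno et al. (2024) add two results. First, for each fixed problem, most realizations of the parameters have small conditional expected regret. Second, every constant parameter can incur linear expected regret. They interpret the latter as showing that randomization is needed to avoid an increasing parameter.

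Once drawn, however, the parameters are simply a sequence of numbers. The first result does not say which sequences are good, and its set of good sequences may change with the kernel. We therefore ask: *what property of the sequence $\{\beta_t\}_{t\ge1}$ determines the regret of GP-UCB?*

In this paper, we show that the answer is the counting function
$$N_t(b)=\#\{i\le t:\beta_i\ge b\}.$$
Our main result (Theorem 4.6) expresses the worst-case expected regret of every sequence through $N_t$, up to powers of $\log(KT)$. The upper bound rests on the observation that one iteration with a large parameter controls the error of the posterior mean's maximum at all later iterations. The shifted exponential variable can then be moved from the algorithm into the proof.

This analysis has several consequences. First, a deterministic sequence with bounded average matches the bound of IRGP-UCB, including its leading constant as $K\to\infty$. For fixed $K$, its worst-case regret is $\Theta(\sqrt T)$, while that of every nondecreasing sequence is $\Omega(\sqrt{T\log T})$. Second, the conditional guarantee of IRGP-UCB holds on one event common to all problems. Third, a constant parameter gives regret $O(\sqrt{T\gamma_T\log(K/\delta)})$ for all $T$ with probability $1-\delta$, which answers a question left open by Takeno et al. (2024).

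Section 1.1 discusses earlier work. Section 2 fixes the setting, and Section 3 defines the deterministic sequences. Section 4 treats expected regret (Section 4.1), conditional expected regret (Section 4.2), high-probability regret (Section 4.3), matching lower bounds (Section 4.4), and changing feasible sets (Section 4.5). Section 5 lists the remaining gaps.

### 1.1 Related Work

Random confidence parameters were studied by Berk et al. (2020) for BO and by Vaswani et al. (2020) for bandits. The closest work is Takeno et al. (2023, 2024), whose inverse-transform argument we reuse in Lemma 4.2. Our regret decomposition follows Russo and Van Roy (2014). Zheng (2026) draws the parameter from a data-dependent distribution. This recovers the bound of IRGP-UCB on finite domains and gives $O(\sqrt T\log\log T)$ regret for the squared exponential kernel on a cube. The analyses of Takeno et al. and Zheng require optimism in expectation at every iteration, which our sequences need not satisfy.

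Mixing greedy and exploratory iterations has been studied in the frequentist setting by Jin et al. (2023) and Lee and Oh (2025). The latter determine the exploration frequency needed for instance-dependent bounds in linear bandits and leave the worst-case trade-off open. Banihashem et al. (2023) bound from below the probability that agents with bounded optimism fail to learn. We treat all levels of optimism together and obtain matching worst-case bounds in the Bayesian setting.

For multi-armed bandits, it is well known that a factor $\log T$ can be removed by arm-dependent confidence levels (Lai, 1987; Audibert and Bubeck, 2009). Lattimore (2015) does so with the common level $\log(T/t)$, and our decreasing sequence is the analogue of his choice. Abbasi-Yadkori et al. (2011) obtain high-probability bounds with levels that grow with each arm's evaluation count. Mandl and Kekkonen (2026) use a constant parameter for drifting objectives, but do not obtain sub-linear regret for static ones.

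For smooth kernels on continuous domains, the geometry of the sample path gives rates close to $\sqrt T$ (Scarlett, 2018; Iwazaki, 2025; Takeno and Iwazaki, 2026; Zheng, 2026). We consider arbitrary kernels and do not improve those kernel-specific rates.

## 2 Background

### 2.1 Bayesian Optimization

We maximize $f:\mathcal X\to\mathbb R$ and write $f^*=\max_x f(x)$. At iteration $t$, we choose $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. Let $\mathcal F_t$ be generated by the first $t$ observations, and let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance.

### 2.2 Regularity Assumptions

We assume $f\sim\mathcal{GP}(0,k)$, where $k$ is positive semidefinite and $k(x,x)\le1$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$, and it is independent of $f$. Except in Theorem 4.3, $\mathcal X$ is finite and $K=|\mathcal X|\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

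### 2.3 Regret

Let $r_t=f^*-f(x_t)$ and $R_T=\sum_{t\le T}r_t$. The Bayesian cumulative regret is $\mathrm{BCR}_T=\mathbb E[R_T]$. Define
$$\gamma_T=\max_{a_1,\dots,a_T\in\mathcal X}\tfrac12\log\det\bigl(I+\sigma^{-2}[k(a_i,a_j)]_{i,j}\bigr),\qquad \kappa_T=\min\{C_1\gamma_T,\ 4\max(1,\sigma^2)K\},$$
where $C_1=2/\log(1+\sigma^{-2})$. Note that $\kappa_T$ is bounded in $T$ on a finite domain.

### 2.4 GP-UCB and IRGP-UCB

Given a sequence $\beta_t\ge0$, GP-UCB chooses
$$x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x),$$
with ties broken by a fixed ordering of $\mathcal X$. Let $V_t$ be the maximum value and $w_t=\sigma_{t-1}(x_t)$. Then
$$r_t=(f^*-V_t)+\beta_t^{1/2}w_t+\bigl(\mu_{t-1}(x_t)-f(x_t)\bigr),\tag{1}$$
and the last term is $\mathcal N(0,w_t^2)$ given $\mathcal F_{t-1}$.

IRGP-UCB uses the parameters $\zeta_t=2\log(K/2)+Z_t$, where the $Z_t$ are i.i.d. exponential with rate $1/2$ and independent of $f$ and the noise. Theorem 4.1 of Takeno et al. (2024) states that
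$$\mathrm{BCR}_T\le\sqrt{C_1\gamma_T T\,(2+2\log(K/2))}.\tag{2}$$

## 3 Algorithm

We keep the GP-UCB rule and specify only its parameters. Fix $\alpha\in(0,1]$ and put $s=2\log(K/\alpha)$. Let $\nu(t)$ be the largest $j$ such that $2^j$ divides $t$, so that $\nu=0,1,0,2,0,1,0,3,\dots$. The *ruler sequence* is
$$\beta_t=s+2\nu(t)\log2.\tag{3}$$
A similar dyadic pattern is used for restarts by Luby et al. (1993). If the horizon $T$ is known, one can instead use the *decreasing sequence*
$$\beta_t=s+2\log(T/t).\tag{4}$$

In both cases, the empirical distribution of $\beta_1,\dots,\beta_T$ is stochastically dominated by the distribution of $s+Z_1$ (see (7) below). In particular, the average parameter is at most $s+2$ for every $T$. The ruler sequence is unbounded, as is almost every realization of IRGP-UCB. Corollary 4.1 shows that this cannot be avoided.

## 4 Regret Analysis

We first prove upper bounds and then show that their dependence on the sequence is essentially exact.

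### 4.1 Expected Regret Bounds

The following lemma shows that the effect of one optimistic iteration persists, whatever parameters are used afterward.

**Lemma 4.1.** Fix $b>0$ and $\bar w\ge0$. Let $\tau$ be the first iteration with $\beta_\tau\ge b$ and $w_\tau\le\bar w$, and let $\tau=\infty$ if there is none. With probability at least $1-Ke^{-b/2}$,
$$f^*\le\max_x\mu_{t-1}(x)+2b^{1/2}\bar w\qquad\text{for all }t\ge\tau.$$

*Proof.* Since $w_t$ is $\mathcal F_{t-1}$-measurable, $\tau-1$ is a stopping time. On $\{\tau<\infty\}$, let $\hat x$ maximize $\mu_{\tau-1}$. We claim that every $x$ satisfies
$$\mu_{\tau-1}(x)+b^{1/2}\sigma_{\tau-1}(x)\le\mu_{\tau-1}(\hat x)+b^{1/2}w_\tau.\tag{5}$$
This is clear if $\sigma_{\tau-1}(x)\le w_\tau$. Otherwise, the selection rule gives
$$\mu_{\tau-1}(x)-\mu_{\tau-1}(x_\tau)\le\beta_\tau^{1/2}\bigl(w_\tau-\sigma_{\tau-1}(x)\bigr)\le b^{1/2}\bigl(w_\tau-\sigma_{\tau-1}(x)\bigr),$$
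which implies (5). Taking $x=\hat x$ in (5) shows that $\sigma_{\tau-1}(\hat x)\le\bar w$.

By (5) and Lemma E.2(i), $f^*\le\mu_{\tau-1}(\hat x)+b^{1/2}\bar w$ except with probability $Ke^{-b/2}/2$. By Lemma E.2(ii), $\mu_{\tau-1}(\hat x)\le\mu_{t-1}(\hat x)+b^{1/2}\bar w$ for all $t\ge\tau$ except with probability $e^{-b/2}$. Since $K/2+1\le K$, the lemma follows. ∎

Let $\rho_T(n)=\min\{1,\sqrt{2\kappa_T/(n+1)}\}$. Let $\zeta=2\log(K/U)$ with $U$ uniform on $(0,1)$. This shifted exponential variable is used only in the analysis.

**Lemma 4.2.** For every deterministic sequence and every $t\le T$,
$$\mathbb E[(f^*-V_t)_+]\le G_t:=2\,\mathbb E_\zeta\bigl[\zeta^{1/2}\rho_T(N_t(\zeta))\,\mathbb 1\{\zeta>\beta_t\}\bigr].$$

*Proof.* Put $h(b)=2b^{1/2}\rho_T(N_t(b))\mathbb 1\{b>\beta_t\}$. We show that
$$\Pr\bigl((f^*-V_t)_+>h(b)\bigr)\le Ke^{-b/2}\qquad\text{for every }b>0.\tag{6}$$
If $b\le\beta_t$, this follows from Lemma E.2(i) and a union bound. Let $b>\beta_t$ and $n=N_t(b)$, and recall that $V_t\ge\max_x\mu_{t-1}(x)$.

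If $n\ge1$, Lemma E.1 shows that one of the $n$ iterations counted by $N_t(b)$ has $w_i\le\rho_T(n)$. Thus Lemma 4.1 applies with $\bar w=\rho_T(n)$ and $\tau\le t$.

If $n=0$, we use $\sigma_0(x)\le\rho_T(0)$. Lemma E.2 at time $0$ gives $f^*\le b^{1/2}\rho_T(0)$ and $\mu_{t-1}(x_1)\ge-b^{1/2}\rho_T(0)$, except with probability $(K/2+1)e^{-b/2}$. This proves (6).

By (6), the $(1-u)$-quantile of $(f^*-V_t)_+$ is at most $h(2\log(K/u))$. Integrating over $u\in(0,1)$ completes the proof. ∎

**Theorem 4.1 (BCR bound for an arbitrary sequence).** For every deterministic sequence,
$$\mathrm{BCR}_T\le\sqrt{\kappa_T}\int_0^\infty\sqrt{N_T(z^2)}\,dz+\sum_{t=1}^TG_t.$$

*Proof.* Take expectations in (1) and apply Lemma 4.2. For the middle term, write $\beta_t^{1/2}=\int_0^\infty\mathbb 1\{\beta_t\ge z^2\}dz$ and apply Lemma E.1 to each set $\{t\le T:\beta_t\ge z^2\}$. ∎

**Theorem 4.2 (BCR bound for finite domain).** GP-UCB with (3) or (4) satisfies
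$$\mathrm{BCR}_T\le(1+16\alpha)\sqrt{\kappa_TT\,(4+2\log(K/\alpha))}.$$

The proof is in Appendix A.1. With $\alpha=1/\log K$, this is at most $1+o(1)$ times the bound (2) as $K\to\infty$, uniformly in $T$ and $k$. For fixed $K$ and $\sigma$, it is $O(\sqrt T)$ uniformly in $k$.

A heavier-tailed sequence removes the need to know the domain.

**Theorem 4.3 (BCR bound for infinite domain).** Let $\mathcal X$ be compact, let $k$ and the sample paths be continuous, and break ties measurably. Let $\mathcal X'\subset\mathcal X$ be any finite set of at least two points with $\mathbb E[f^*-\max_{\mathcal X'}f]\le1/T$, and put $s_T=2\log|\mathcal X'|$. The sequence $\beta_t=2^{\nu(t)}/(1+\nu(t))^2$ has average at most $\pi^2/6$ at every horizon and satisfies
$$\mathrm{BCR}_T\le1+C\sqrt{C_1\gamma_TT}\ s_T\log(2+s_T).$$

The proof is in Appendix A.2. Suppose that $\mathcal X\subset\mathbb R^d$ and $f$ has an integrable Lipschitz constant, as under Assumption 2.1 of Takeno et al. (2024). Then a net gives $s_T=O(d\log T)$. Hence, a bounded average parameter is possible on continuous domains, at the cost of a factor $O(\sqrt{\log T}\log\log T)$ relative to their bound.

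### 4.2 Conditional Expected Regret Bounds

The conditional expected regret of IRGP-UCB is the BCR of the realized sequence. Our bounds involve that sequence only through its counts, so the favorable event need not depend on the problem.

**Theorem 4.4.** For every $\delta\in(0,1)$, there is a set of sequences $\{Z_t\}_{t\ge1}$ of probability at least $1-\delta$ on which IRGP-UCB satisfies
$$\mathbb E\bigl[R_T\mid\{Z_t\}_{t\ge1}\bigr]\le C\sqrt{\kappa_T\bigl(T+\log^3(5/\delta)\bigr)\log K}$$
simultaneously for all finite domains, kernels, noise variances, and horizons.

The proof is in Appendix B. The guarantee holds even if the kernel is chosen after the random seed has been revealed. In Theorem 4.3 of Takeno et al. (2024), the event depends on the problem, and the bound contains a term of order $\sqrt{T\log(T/\delta)}$. Theorem 4.4 gives $O(\sqrt T)$ for fixed $K$, $\sigma$, and $\delta$.

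### 4.3 High-Probability Regret Bounds

Takeno et al. (2024) ask whether anytime high-probability bounds require an increasing parameter. On finite domains, neither an increase nor randomization is required.

**Theorem 4.5.** Pick $\delta\in(0,1)$ and use the constant parameter
$$\beta=2\log\bigl(5K^3\delta^{-1}\log_2(4K^2/\delta)\bigr).$$
With probability at least $1-\delta$, we have $r_t\le12\beta^{1/2}w_t$ for all $t$, and therefore
$$R_T\le12\sqrt{\beta\kappa_TT}\qquad\text{for all }T\ge1.$$

The proof is in Appendix C. It applies Lemma 4.1 once for each dyadic scale that can plausibly contain a gap $f^*-f(x)$. The number of these scales does not depend on $T$ or $k$. The linear expected regret found by Takeno et al. (2024) is thus confined to the exceptional event.

### 4.4 Expected Regret of GP-UCB with Arbitrary Confidence Parameters

In this section and the next, let $\sigma^2=1$ and $K\ge3$. For a deterministic sequence, let $W_T$ be the supremum of $\mathrm{BCR}_T$ over all kernels on $K$ points with $k(x,x)\le1$. Define
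$$A_T=\sup_{b\ge0}\min\Bigl\{N_T(b),\sqrt{bKN_T(b)}\Bigr\},\qquad B_T=\max_{t\le T}\ \sup_{b\ge2\log K}\ t\,Ke^{-b/2}\sqrt{\frac K{K+N_t(b)}}.$$
The term $A_T$ is the cost of using large parameters too often, and $B_T$ is the cost of using them too rarely.

**Theorem 4.6 (Worst-case BCR of every sequence).** Let $\ell=\log(KT)$. For every deterministic sequence, every $K\ge3$, and every $T\ge1$,
$$c\,\ell^{-3}(A_T+B_T)\le W_T\le C\,\ell^{5/2}(A_T+B_T).$$

The lower bound follows from two lemmas.

**Lemma 4.3.** If $t\le T$ and $b\ge2\log K$, then
$$W_T\ge c\,b^{-5/2}\,t\,Ke^{-b/2}\sqrt{\frac K{K+N_t(b)}}.$$

**Lemma 4.4.** There is an absolute constant $C_0\ge2$ such that, if $b\ge C_0\log K$ and $N_T(b)\ge8K$, then
$$W_T\ge c\min\Bigl\{N_T(b),\sqrt{bKN_T(b)}\Bigr\}.$$

In the instance for Lemma 4.3, one point looks just good enough that an unexplored competitor can be selected only when $\beta_t\ge b$. The prior scale is chosen so that $N_t(b)$ such iterations reveal little about most competitors.

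**Corollary 4.1.**

(a) For fixed $K$, we have $W_T=o(T)$ if and only if $\sup_t\beta_t=\infty$ and $N_T(aT)=o(T)$ for every $a>0$.

(b) For fixed $K$, consider the condition
$$A_T=O(\sqrt T)\qquad\text{and}\qquad\inf_{T\ge1,\ b\ge2\log K}\frac{N_T(b)+1}{T\,b^{q}e^{-b}}>0.$$
It is sufficient for $W_T=O(\sqrt T)$ when $q=4$, and necessary when $q=-5$.

(c) Every nondecreasing sequence has $W_T\ge c\sqrt{KT\log T}$ for all $T\ge K^C$.

(d) If the shift in (3) is replaced by $s=2a\log K$ with $a\in[0,1]$, then $W_T$ equals $K^{1-a/2}\sqrt T$ up to powers of $\ell$, for all $T\ge K^2$.

The proofs for this section are in Appendix D. Part (b) shows that the critical frequency of level $b$ is $e^{-b}$, which is the square of the frequency used by IRGP-UCB. Part (c) shows that no increasing schedule, however slow, matches the ruler sequence. Part (d) shows that reducing the shift $2\log K$ by a constant factor costs a power of $K$.

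### 4.5 Expected Regret with Changing Feasible Sets

Lemma 4.1 relies on $\hat x$ remaining available. Suppose instead that, at iteration $t$, both the algorithm and the comparator are restricted to a nonempty set $\mathcal X_t\subset\mathcal X$ fixed in advance. In this setting, randomization is necessary.

**Proposition 4.1.** Let $K\ge4$. IRGP-UCB has $\mathrm{BCR}_T\le C\sqrt{KT\log K}$ for all kernels and feasible sets. For every deterministic sequence, the supremum of $\mathrm{BCR}_T$ over kernels and feasible sets is at least $c\sqrt{KT\log T}$ when $T\ge K^C$. If the sequence has bounded averages, this supremum is $\Omega(T)$.

The proof is in Appendix D.5.

## 5 Conclusion

On a fixed finite domain, the worst-case expected regret of GP-UCB is determined, up to polylogarithmic factors, by how often its parameter reaches each level. Random sampling produces suitable counts, and so does a simple deterministic sequence. Nondecreasing sequences cannot attain the $\sqrt T$ rate.

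Several gaps remain. We have not determined the logarithmic factors in Theorem 4.6 or closed the gap between the powers of $b$ in Corollary 4.1(b). The lower bounds allow the kernel to depend on the horizon, so a particular smooth kernel may admit smaller parameters. Finally, we have not evaluated the sequences experimentally.

## A Proofs for Expected Regret Bounds

### A.1 Proof of Theorem 4.2

Let $p\in(0,1]$ and $b=s+2\log(1/p)$. For (3), $N_t(b)=\lfloor t/2^j\rfloor$, where $2^j$ is the least power of two that is at least $1/p$. For (4), $N_t(b)=\min\{t,\lfloor Tp\rfloor\}$. In both cases,
$$N_T(b)\le Tp,\qquad N_t(b)+1\ge tp/2\quad(t\le T).\tag{7}$$

Let $Y$ be exponential with mean one. The first inequality gives $\sqrt{N_T(z^2)}\le\sqrt T\,\Pr(s+4Y\ge z^2)$. Hence
$$\int_0^\infty\sqrt{N_T(z^2)}\,dz\le\sqrt T\,\mathbb E\sqrt{s+4Y}\le\sqrt{T(s+4)}.\tag{8}$$

Since $\beta_t\ge s$, the event $\zeta>\beta_t$ implies $U<\alpha$. Substituting $U=\alpha p$ and using the second inequality in (7), we obtain
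$$G_t\le4\alpha\sqrt{\frac{\kappa_T}t}\int_0^1\sqrt{s+2\log(1/p)}\ p^{-1/2}dp\le8\alpha\sqrt{\frac{\kappa_T(s+4)}t}.$$
The last step is Jensen's inequality for the density $p^{-1/2}/2$, under which $\log(1/p)$ has mean $2$. Now apply Theorem 4.1 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

### A.2 Proof of Theorem 4.3

At most $T2^{-j}$ iterations have $\nu(t)=j$, so $\sum_{t\le T}\beta_t\le\pi^2T/6$. The Cauchy–Schwarz inequality and Lemma E.1 give $\sum_t\beta_t^{1/2}w_t\le C\sqrt{C_1\gamma_TT}$.

Take $\kappa_T=C_1\gamma_T$. The proofs of Lemmas 4.1 and 4.2 then use finiteness only in the union bound for $f^*$. They therefore hold with $\max_{\mathcal X'}f$ in place of $f^*$ and $|\mathcal X'|$ in place of $K$.

Let $g(j)=2^j/(1+j)^2$. For $b>1$, let $j$ be the least integer $j\ge0$ with $g(j)\ge b$. Then $j\ge3$, and $g$ is increasing from $j$ onward. Since $g(j-1)<b$, we have $2^j<2bj^2$, and thus $2^j\le Cb\log^2(2+b)$. Moreover, $N_t(b)+1>t/2^j$. As $\zeta\ge2\log2>1$,
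$$G_t\le C\sqrt{\kappa_T/t}\ \mathbb E[\zeta\log(2+\zeta)]\le C\sqrt{\kappa_T/t}\ s_T\log(2+s_T).$$
Sum the expectation of (1) over $t$. Replacing $f^*$ by $\max_{\mathcal X'}f$ costs at most $1$ in total. ∎

## B Proof for Conditional Expected Regret Bounds

We prove Theorem 4.4. Write $Z_t=2\log(1/U_t)$ with i.i.d. uniform $U_t$. Put $L=\log(5/\delta)$ and $M_t(j)=\#\{i\le t:U_i\le2^{-j}\}$.

A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb Ee^{-\xi}\le e^{-p/2}$ and $\mathbb Ee^{\xi}\le e^{2p}$. Apply Ville's inequality to the two resulting supermartingales and take a union bound. For all $t\ge1$ and $j\ge0$, we obtain
$$t2^{-j-1}-L-j\le M_t(j)\le t2^{1-j}+L+j,\qquad U_t\ge e^{-L}t^{-2},\tag{9}$$
except with probability $e^{-L}(2\sum_{j\ge0}e^{-j}+\pi^2/6)\le\delta$. This event does not refer to the problem. Fix a sequence satisfying (9), and then fix any problem and any $T$. By (1) and Lemma 4.2, it suffices to bound $\sum_t\zeta_t^{1/2}w_t$ and $\sum_tG_t$.

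First, $Z_t^{1/2}\le2\sum_{j\ge0}\mathbb 1\{U_t\le2^{-j}\}$. Hence Lemma E.1 gives
$$\sum_{t\le T}\zeta_t^{1/2}w_t\le\sqrt{2\kappa_TT\log K}+2\sqrt{\kappa_T}\sum_{j\ge0}\sqrt{M_T(j)}.$$
By (9), $M_T(j)=0$ for $j>J=\log_2(e^LT^2)$. The last sum is therefore at most
$$C\sqrt T+(J+1)\sqrt{L+J}\le C(\sqrt T+L^{3/2}).$$

Second, $\zeta_i\ge\zeta$ if and only if $U_i\le U/2$. If $U\in(2^{1-j},2^{2-j}]$ with $j\ge2$, then $N_t(\zeta)\ge M_t(j)$ and $\zeta\le2j\log K$. Consequently,
$$\sum_{t\le T}G_t\le C\sqrt{\kappa_T\log K}\sum_{j\ge2}2^{-j}\sqrt j\sum_{t\le T}(M_t(j)+1)^{-1/2}.$$
For $t>t_j=2^{j+2}(L+j)$, (9) gives $M_t(j)\ge t2^{-j-2}$. Thus the inner sum is at most
$$\min\{T,t_j\}+4\cdot2^{j/2}\sqrt T\le T^{1/4}t_j^{3/4}+4\cdot2^{j/2}\sqrt T.$$
The double sum is therefore at most $C(T^{1/4}L^{3/4}+\sqrt T)\le C(\sqrt T+L^{3/2})$. ∎

## C Proof for High-Probability Regret Bounds

We prove Theorem 4.5. Let $q=\delta/(2K^2)$, and let $d(x,x')$ be the prior standard deviation of $f(x)-f(x')$. If $d(x,x')=0$, the difference vanishes almost surely. Otherwise,
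$$|f(x)-f(x')|\in[q\,d(x,x'),\ d(x,x')/q]$$
except with probability $2q$. This holds for all pairs except with probability $\delta/2$.

Let $\mathcal J$ be the deterministic set of integers $j$ for which $[2^j,2^{j+1})$ meets one of these intervals. Each interval contributes at most $2\log_2(2/q)$ integers, so $|\mathcal J|\le K^2\log_2(4K^2/\delta)$.

For $j\in\mathcal J$, put $\bar w_j=2^j/(6\beta^{1/2})$. Apply Lemma 4.1 with $b=\beta$ and $\bar w=\bar w_j$. Also apply both parts of Lemma E.2 to each $x$, at the first time $i$ with $\sigma_i(x)\le\bar w_j$. Except with probability $\frac52Ke^{-\beta/2}$, every iteration with $w_t\le\bar w_j$ then satisfies
$$f^*-V_t\le2\beta^{1/2}\bar w_j,\qquad\mu_{t-1}(x_t)-f(x_t)\le2\beta^{1/2}\bar w_j.$$
By (1), such an iteration has $r_t\le5\beta^{1/2}\bar w_j<2^j$. The total failure probability over $\mathcal J$ is at most $\delta/2$.

Outside the two exceptional events, every positive $r_t$ belongs to $[2^j,2^{j+1})$ for some $j\in\mathcal J$. This forces $w_t>\bar w_j$, and so $r_t<12\beta^{1/2}\bar w_j<12\beta^{1/2}w_t$. Lemma E.1 gives the cumulative bound. ∎

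## D Proofs for Expected Regret with Arbitrary Confidence Parameters

Throughout, $\sigma^2=1$, and $j_t$ denotes the number of evaluations of $x_t$ before iteration $t$.

### D.1 Proof of Lemma 4.3

**The instance.** Put $z=b^{1/2}$, $N=N_t(b)$, $m=K-2$, and
$$\omega^2=\frac K{48z^2(K+N)},\qquad\eta=\frac\omega z.$$
Note that $z^2>2$ and $m\ge K/3$. On the first two points in the tie-breaking order, which we call the *pair*, let $f$ equal $\theta$ and $-\theta$, where $\theta\sim\mathcal N(0,4z^2\omega^2)$. On the set $\mathcal Y$ of the other $m$ points, let the values be i.i.d. $\mathcal N(0,\omega^2)$ and independent of $\theta$. All prior variances are at most one.

By symmetry of the noise, we may let the $n$th evaluation in the pair return $\pm(\theta+e_n)$, with the sign of the chosen point and i.i.d. standard normal $e_n$. Put $S_n=e_1+\dots+e_n$. After $n$ such evaluations, the posterior variance $\varsigma_n^2$ and mean $a_n$ of $\theta$ satisfy
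$$\varsigma_0^2=4z^4\eta^2,\qquad\varsigma_n^{-2}=\varsigma_0^{-2}+n,\qquad a_n=\theta+\varsigma_n^2\bigl(S_n-\theta/\varsigma_0^2\bigr).$$
With parameter $y^2$, the larger UCB in the pair is $|a_n|+y\varsigma_n$.

Consider the event
$$E=\Bigl\{z^2+2\le\theta/\eta\le z^2+3,\quad S_n\ge-\eta n-\tfrac1{2\eta}\ \text{ for all }n\Bigr\}.$$
Since $\theta/\eta\sim\mathcal N(0,4z^4)$, the first condition has probability at least $cz^{-2}$. The second is independent of the first. It has probability at least $1-e^{-1}$ by Ville's inequality for the martingale $\exp(-2\eta S_n-2\eta^2n)$. Thus $\Pr(E)\ge cz^{-2}$.

**Small parameters do not explore $\mathcal Y$.** As long as $\mathcal Y$ is unevaluated and $\varsigma_n>\omega$, the pair is selected for every value of the parameter. Hence $\mathcal Y$ is not evaluated before $\varsigma_n\le\omega$.

On $E$, we have $\theta/\varsigma_0^2\le1/(2\eta)$. Using $n\varsigma_n^2\le1$, we find that whenever $\varsigma_n\le\omega$,
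$$a_n\ge\theta-\eta-\varsigma_n^2/\eta\ge\eta+z(\omega-\varsigma_n).$$
Therefore $a_n+y\varsigma_n\ge\eta+y\omega$ for all $y\in[0,z]$. It follows that, on $E$,
$$x_i\in\mathcal Y\ \text{ and }\ |\mu_{i-1}(x_i)|<\eta\quad\Longrightarrow\quad\beta_i\ge b.\tag{10}$$

**Most of $\mathcal Y$ stays near its prior.** Condition on $\theta$ and all the $e_n$, with values in $E$. Probabilities below are conditional on these variables. The algorithm is now a sequential design on $\mathcal Y$. Given also $\mathcal F_i$, the values on $\mathcal Y$ are therefore independent with distributions $\mathcal N(\mu_i(x),\sigma_i^2(x))$.

For $x\in\mathcal Y$, let $\tau_x$ be the minimum of $t$ and the first $i$ with $|\mu_i(x)|\ge\eta$. Let $n_x$ be the number of evaluations of $x$ in iterations $1,\dots,\tau_x$. By (10), $\sum_xn_x\le N$. Optional stopping for the martingale $\mu_i(x)^2+\sigma_i^2(x)$ gives
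$$\mathbb E[\mu_{\tau_x}(x)^2]=\mathbb E\Bigl[\omega^2-\frac{\omega^2}{1+n_x\omega^2}\Bigr]\le\omega^4\,\mathbb E[n_x].$$

Call $x$ *quiet* if $\mu_{\tau_x}(x)^2+\omega^4n_x<\eta^2$. By Markov's inequality, the expected number of points that are not quiet is at most
$$2\omega^4N/\eta^2\le K/24\le m/8.$$
Hence at least $m/2$ points are quiet with probability at least $3/4$. A quiet point has $\tau_x=t$, and so for every $1\le i\le t$ it satisfies
$$|\mu_{i-1}(x)|<\eta,\qquad\sigma_{i-1}^2(x)\ge\omega^2-\eta^2=(z^2-1)\eta^2.\tag{11}$$

**The regret.** Fix $i\le t$. Since $\theta/\omega\ge z+2/z$, Lemma E.2(ii) gives
$$\Pr\Bigl(\max_{\mathcal Y}\mu_{i-1}>\theta\Bigr)\le Ke^{-b/2-2}<\tfrac14.$$
Let $H\in\mathcal F_{i-1}$ be the event that $\max_{\mathcal Y}\mu_{i-1}\le\theta$ and at least $m/2$ points satisfy (11) for this $i$. Then $\Pr(H)\ge1/2$.

Given $\mathcal F_{i-1}$, a point satisfying (11) has $f(x)>\theta+\eta$ with probability at least $p=1-\Phi(u)$, where $\Phi$ is the standard normal distribution function and
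$$u=\frac{z^2+5}{\sqrt{z^2-1}},\qquad u^2=z^2+11+\frac{36}{z^2-1}\in[z^2,z^2+47].$$
The standard Gaussian tail bounds give $p\ge cz^{-1}e^{-b/2}$ and $mp\le1$.

On $H$, we have $\mathbb E[f(x_i)\mid\mathcal F_{i-1}]\le\theta\le f^*$. Consequently,
$$\mathbb E[r_i\mid\mathcal F_{i-1}]\ge\eta\bigl(1-(1-p)^{m/2}\bigr)\ge\eta mp/4.$$
We now remove the conditioning. Since $r_i\ge0$ always,
$$\mathbb E[r_i]\ge cz^{-2}\eta mp\ge cz^{-5}Ke^{-b/2}\sqrt{K/(K+N)}.$$
Summing over $i\le t$ completes the proof. ∎

### D.2 Proof of Lemma 4.4

Let $y^2=D\log K$, where $D$ is a large absolute constant, and take $C_0=32D$. Put $N=N_T(b)$. Let the values of $f$ be i.i.d. $\mathcal N(0,\omega^2)$ with
$$\omega^2=\min\{1,\ bK/(4y^2N)\}.$$
The assumptions imply $\omega^{-2}\le N/(8K)$. By Lemma E.2(ii), the event $E=\{|\mu_t(x)|\le y\omega\text{ for all }t,x\}$ fails with probability at most $2K^{1-D/2}$.

Let $n$ be the smallest number of evaluations that any point receives by time $T$, and put $\varsigma=(\omega^{-2}+n)^{-1/2}$. The least evaluated point has standard deviation at least $\varsigma$ throughout. Comparing its UCB with that of $x_t$, we see that on $E$ every iteration $t\le T$ with $\beta_t\ge b$ has
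$$w_t\ge\varsigma-2y\omega/b^{1/2}.$$

If $\varsigma\le4y\omega/b^{1/2}$, then $\varsigma^{-2}\ge N/(4K)$ by the choice of $\omega$. Otherwise, each of these $N$ iterations has $w_t\ge\varsigma/2$, and thus $1+j_t\le w_t^{-2}\le4\varsigma^{-2}$. Each point then receives at most $4\varsigma^{-2}$ of them, so again $\varsigma^{-2}\ge N/(4K)$. In both cases, $n\ge N/(8K)$.

Hence $R_T\ge NY/8$ on $E$, where $Y=f^*-K^{-1}\sum_xf(x)\ge0$. Standard bounds for maxima of independent Gaussians give $\mathbb EY\ge c\omega\sqrt{\log K}$ and $\mathbb EY^2\le C\omega^2\log K$. For large enough $D$, the Cauchy–Schwarz inequality gives $\mathbb E[Y\mathbb 1_E]\ge\mathbb EY/2$. Therefore
$$\mathrm{BCR}_T\ge cN\omega\sqrt{\log K}\ge c\min\{N,\sqrt{bKN}\}.\qquad∎$$

### D.3 Proof of Theorem 4.6

Let $Q_T=\min\{T,\sqrt{KT}\}\ge1$. Taking $t=T$ and $b=2\log K$ shows that $B_T\ge Q_T/\sqrt2$.

**Lower bound.** The terms of $B_T$ with $b>4\ell$ are at most $1/(KT)\le1/3$, so they do not affect the supremum. Lemma 4.3 then gives $B_T\le C\ell^{5/2}W_T$. A term of $A_T$ that is not covered by Lemma 4.4 is at most $C\sqrt{\log K}\,Q_T$. Hence
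$$A_T\le CW_T+C\sqrt{\log K}\,Q_T\le C\ell^3W_T.\tag{12}$$

**Upper bound.** Fix $\Delta\in(0,1]$, and let $n$ be the number of iterations $t\le T$ with $\beta_t^{1/2}w_t\ge\Delta$. At most $n/2$ iterations have $1+j_t\le n/(2K)$. Since $w_t^2\le1/(1+j_t)$, at least $n/2$ iterations have $\beta_t\ge\Delta^2n/(2K)$. Evaluating $A_T$ at this level gives
$$n\le2A_T/\Delta.\tag{13}$$

Consider first the iterations with $\beta_t^{1/2}w_t\ge r_t/2$. Those with $r_t\le1/T$ contribute at most $1$ to the regret. Divide the others according to whether $r_t$ lies in $(1,\infty)$ or in $(2^{-j-1},2^{-j}]$ for $j\ge0$. At most $\min\{K,2+\log_2T\}$ classes are nonempty.

By (13), each bounded class contributes at most $8A_T$. The unbounded class contributes at most $4A_T(\max f-\min f)$, whose expectation is at most $CA_T\sqrt{\log K}$.

In every other iteration, (1) gives
$$r_t\le2(f^*-V_t)_++2\bigl(\mu_{t-1}(x_t)-f(x_t)\bigr)_+.$$
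The second terms have expected sum at most $CQ_T$ by Lemma E.1. For the first terms, use Lemma 4.2 and $\rho_T(n)\le4\sqrt{K/(K+n)}$. Altogether,
$$W_T\le C\min\{K,\ell\}A_T+CQ_T+C\sum_{t=1}^T\int_{2\log K}^\infty b^{1/2}Ke^{-b/2}\sqrt{\frac K{K+N_t(b)}}\,db.\tag{14}$$
The part of the integral with $b\le4\ell$ is at most $C\ell^{3/2}B_T/t$. The rest is at most $C\ell^{1/2}/(KT^2)$. Since $\sum_{t\le T}1/t\le\ell$, the upper bound follows. ∎

### D.4 Proof of Corollary 4.1

(a) If the sequence is bounded, then $N_T(b)=0$ for some fixed $b\ge2\log K$, and Lemma 4.3 gives $W_T=\Omega(T)$. If $N_T(aT)\ne o(T)$ for some $a>0$, Lemma 4.4 gives a linear lower bound along a subsequence.

Conversely, suppose that both conditions hold. Then $N_t(b)\to\infty$ for every $b$, so the integral in (14) tends to zero by dominated convergence. Moreover, $A_T\le\max\{N_T(aT),\sqrt{aK}\,T\}$ for every $a>0$, so $A_T=o(T)$.

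(b) For $q=4$, the integral in (14) is $O(t^{-1/2}\int_2^\infty b^{-3/2}db)=O(t^{-1/2})$, which proves sufficiency. Necessity follows from the first inequality in (12) and from Lemma 4.3 with $t=T$.

(c) Take $b=\frac12\log T$ and $t=\lceil T/2\rceil$. For $T\ge K^C$, we have $b\ge C_0\log K$, $T\ge16K$, and $T\ge K\log T$. If $\beta_t\ge b$, then $N_T(b)\ge T/2$, and Lemma 4.4 gives the claim. Otherwise $N_t(b)=0$, and Lemma 4.3 gives
$$W_T\ge cKT^{3/4}(\log T)^{-5/2}\ge c\sqrt{KT\log T}.$$

(d) The bounds (7) hold for the ruler sequence with any shift and at every horizon. They give $A_T\le C\sqrt{KT\log K}$. For $b=2\log(K/p)$, they also show that $K+N_t(b)$ is within constant factors of $K+tpK^{a-1}$. The corresponding term of $B_T$ is thus of order
$$tp\sqrt{K/(K+tpK^{a-1})}.$$
This expression increases with $tp$. At $tp=T\ge K^2$, it is of order $K^{1-a/2}\sqrt T$. Theorem 4.6 completes the proof. ∎

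### D.5 Proof of Proposition 4.1

Lemma 4.2 of Takeno et al. (2024) states that, given the past, the expected maximum of the randomized UCB is at least the expected maximum of $f$. Its proof uses only that there are at most $K$ points, so it applies to each $\mathcal X_t$. By (1), Lemma E.1, and Jensen's inequality, IRGP-UCB satisfies
$$\mathrm{BCR}_T\le\mathbb E\sum_{t\le T}\zeta_t^{1/2}w_t\le\sqrt{\kappa_T}\int_0^\infty\sqrt{\mathbb EN_T(z^2)}\,dz\le C\sqrt{KT\log K}.$$
The last step is the calculation in (8).

Now fix a deterministic sequence and a level $b\ge2\log K$. Reserve one point $x^{(0)}$ with prior variance zero. Set $\mathcal X_t=\{x^{(0)}\}$ when $\beta_t\ge b$, and $\mathcal X_t=\mathcal X\setminus\{x^{(0)}\}$ otherwise. Iterations of the first kind give no information. The others form a run of GP-UCB on $K-1$ points with all parameters below $b$. If $N_T(b)\le T/2$, Lemma 4.3 therefore gives
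$$\mathrm{BCR}_T\ge c\,b^{-5/2}TKe^{-b/2}$$
for some kernel.

For the first lower bound, take $b=\frac12\log T$. If $N_T(b)\le T/2$, use the last display. Otherwise, make all points feasible and use Lemma 4.4. Both cases give $c\sqrt{KT\log T}$, as in Corollary 4.1(c).

Finally, if all averages of the sequence are at most $\bar\beta$, take $b=\max\{2\bar\beta,2\log K\}$. Then $N_T(b)\le T/2$ for every $T$, and the display is $\Omega(T)$. ∎

## E Auxiliary Lemmas

**Lemma E.1.** For every realization, $\sum_{t\le T}w_t^2\le C_1\gamma_T$, and every $S\subset\{1,\dots,T\}$ satisfies $\sum_{t\in S}w_t\le\sqrt{\kappa_T|S|}$. Moreover, $k(x,x)\le\kappa_T$ for all $x$.

*Proof.* Concavity gives $v\le\frac{C_1}2\log(1+v/\sigma^2)$ for $v\in[0,1]$. By Lemma 5.3 of Srinivas et al. (2010), $\frac12\sum_{t\le T}\log(1+w_t^2/\sigma^2)\le\gamma_T$ for every design. These facts give the first claim and $k(x,x)\le C_1\gamma_T$. The Cauchy–Schwarz inequality then gives $\sum_{t\in S}w_t\le\sqrt{C_1\gamma_T|S|}$.

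If $x_t$ has been evaluated $j$ times before, discarding all other observations shows that
$$w_t^2\le(1+j/\sigma^2)^{-1}\le\max(1,\sigma^2)/(1+j).$$
A point selected in $n$ iterations of $S$ thus contributes at most $2\max(1,\sigma)\sqrt n$. Summing over the points gives $\sum_{t\in S}w_t\le2\max(1,\sigma)\sqrt{K|S|}$. ∎

**Lemma E.2.** Let $\tau$ be a stopping time, let $x$ be an $\mathcal F_\tau$-measurable point, and let $b>0$. On $\{\tau<\infty\}$, for either choice of sign,

(i) $\Pr\bigl(\pm(f(x)-\mu_\tau(x))>b^{1/2}\sigma_\tau(x)\mid\mathcal F_\tau\bigr)\le e^{-b/2}/2$;

(ii) $\Pr\bigl(\sup_{t\ge\tau}\pm(\mu_t(x)-\mu_\tau(x))>b^{1/2}\sigma_\tau(x)\mid\mathcal F_\tau\bigr)\le e^{-b/2}$.

*Proof.* Work on $\{\tau=i\}$ and condition on $\mathcal F_i$. Both events are null if $\sigma_i(x)=0$. Otherwise, $\xi=\pm(f(x)-\mu_i(x))/\sigma_i(x)$ is standard normal, which gives (i).

The process $X_t=\pm(\mu_t(x)-\mu_i(x))/\sigma_i(x)=\mathbb E[\xi\mid\mathcal F_t]$, $t\ge i$, is a martingale. Jensen's inequality gives $\mathbb E\exp(b^{1/2}X_t)\le e^{b/2}$. Doob's maximal inequality for the submartingale $\exp(b^{1/2}X_t)$ at level $e^b$ gives (ii). ∎
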